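# The minimax regret of assortment optimization under the capacitated nested logit model with arbitrary revenue parameters

Claude

*Autonomous unpublished manuscript*

**Keywords:** Assortment optimization, Incomplete information, Minimax regret, Nested logit model

## Abstract

Under the capacitated multinomial logit model, learning the best assortment of $N$ products over $T$ periods costs regret of order $\sqrt{NT}$. When the capacity is a fixed fraction below one half of the catalog, this is known to hold for every vector of product revenues. We show that this insensitivity to revenues disappears under the nested logit model, however close its dissimilarity parameters are to one. We define an effective number of products $D$, determined by the capacities and the coincidences among the revenues, and prove that the minimax regret is $\sqrt{DT}$ up to logarithmic factors once $T$ exceeds a polynomial threshold. The upper bound holds for every revenue vector, with all choice parameters unknown. The lower bound matches it for every revenue vector when capacities are proportional to nest sizes, and for distinct or constant revenues when they are smaller. With one nest and capacity $K$, constant revenues give $\sqrt{NT}$, whereas distinct revenues give $\sqrt{NT/K}$.

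## 1. Introduction

This paper studies how product revenues affect the cost of learning an optimal assortment under a capacity constraint. That cost is measured by the regret: the expected revenue lost relative to a seller who knows the choice model.

For the multinomial logit (MNL) model with $N$ products and horizon $T$, Agrawal *et al.* [1] obtain regret $\sqrt{NT}$ up to logarithmic factors. Chen and Wang [6] prove a matching lower bound using products with equal revenues. Peeters and den Boer [13] ask whether unequal revenues allow faster learning, and show that they do not. For every revenue vector and every capacity $K<N/2$, the regret is at least $\sqrt{NT}$ times a constant that depends on $K/N$ and the smallest revenue. Their key step is to choose preferences that offset the revenue differences, so that all assortments of size $K$ are optimal at once.

This leaves open whether their answer describes assortment learning or only the MNL model. The natural test is the nested logit model. In its simplest form, a customer first decides whether to buy and then what to buy. There is one additional parameter $\gamma\le1$, and $\gamma=1$ gives the MNL model.

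We show that the answer is reversed for every $\gamma<1$. At sufficiently long horizons, distinct revenues reduce the minimax regret by a factor $\sqrt K$. For $K=N/4$, it falls to $\sqrt T$ up to logarithms, although there are $N$ unknown preferences and exponentially many assortments. The reason is that the objective becomes strictly convex in one direction, so that products with different revenues cannot be tied at the margin of an optimal assortment. We prove this as part of a result for arbitrary nests and revenue vectors. We also show that a polynomial improvement can appear at horizons only slightly longer than $N$.

The closest work on learning under the nested logit model is that of Chen *et al.* [5]. Without capacity constraints, and in the worst case over revenues, they prove an upper bound with leading term $\widetilde O(\sqrt{NT})$ and a lower bound $\Omega(\sqrt{MT})$. Here $M$ is the number of nests and $N$ is the total number of products. We use the capacity constraints of Gallego and Topaloglu [8], who solve the problem with known parameters.

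## 2. Model and main results

Fix $\underline w,\underline\gamma\in(0,1)$. The symbols $c$ and $C$ denote positive constants that depend only on these two numbers and may change from line to line.

The products $[N]$ are partitioned into known nests $G_1,\dots,G_M$. Nest $g$ has $N_g$ products and an integer capacity $1\le K_g\le N_g/2$. With $S_g:=S\cap G_g$, the feasible assortments are
$$\mathcal A:=\{S\subseteq[N]:|S_g|\le K_g\text{ for all }g\}.$$
Product $i$ has a known revenue $w_i\in[\underline w,1]$. Let $d\in(0,1-\underline\gamma]$ be such that two revenues in the same nest either coincide or differ by at least $d$. For a given $B\ge1$, the unknown preference and dissimilarity parameters satisfy
$$(v,\gamma)\in\Theta:=[1/B,B]^N\times[\underline\gamma,1-d]^M.$$
We abbreviate $H:=NB/d\ge2$.

Put $V_g(S):=\sum_{i\in S_g}v_i$. When $S$ is offered, the probabilities of no purchase and of a purchase of $i\in S_g$ are
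$$p_0(S)=\frac1{1+\sum_gV_g(S)^{\gamma_g}},\qquad p_i(S)=p_0(S)\,v_iV_g(S)^{\gamma_g-1}.$$
We set $p_i(S):=0$ for products $i\notin S$, and $P_g(S):=\sum_{i\in S_g}p_i(S)$. The expected revenue is $r(S):=\sum_ip_i(S)w_i$.

In period $t$, a policy $\pi$ selects $S_t\in\mathcal A$ using past choices and possibly randomization. Its regret is
$$\Delta_\pi(T,v,\gamma):=T\max_{S\in\mathcal A}r(S)-\sum_{t=1}^T\mathbb E[r(S_t)].$$
Taking $M=1$ and $\gamma_1=1$ in these formulas gives the model of [13].

For $i\in G_g$, let $m_i:=|\{j\in G_g:w_j=w_i\}|$. The *effective number of products* is
$$D:=\sum_{g=1}^M\sum_{i\in G_g}\min\Big\{1,\frac{m_i}{K_g}\Big\}.$$
Thus $M\le\sum_gN_g/K_g\le D\le N$. Let $\nu$ be the smallest positive integer such that, in every nest $g$, at most $\nu$ revenue values are shared by more than $K_g$ products.

**Theorem 1.** *For every revenue vector and every $T\ge2$, there is a policy $\pi$ such that, for all $(v,\gamma)\in\Theta$,*
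$$\Delta_\pi(T,v,\gamma)\le C\sqrt{DT}\,\log(NB)+H^C\log^2T.$$

**Theorem 2.** *Suppose that $B\ge N^C$ and $T\ge H^C$. For every revenue vector, every $\gamma\in[\underline\gamma,1-d]^M$, and every policy $\pi$, even one that knows $\gamma$,*
$$\sup_{v\in[1/B,B]^N}\Delta_\pi(T,v,\gamma)\ge\frac{c}{\log^5N}\sqrt{\frac{DT}{\nu}}.$$

We always have $\nu\le\max_gN_g/K_g$. Hence, when capacities are a fixed fraction of the nest sizes, the theorems determine the minimax regret for every revenue vector, up to powers of $\log(NB)$. For distinct or constant revenues, $\nu=1$ at every capacity. With one nest, the resulting rates are $\sqrt{NT/K}$ and $\sqrt{NT}$, respectively. The distance of $\gamma$ from one affects only the horizon from which these rates apply.

That horizon is polynomial in $H$, and we have not optimized the exponent. The next result covers all $T\ge N$ and requires no minimum revenue gap. Let $m(h):=\max_i|\{j:|w_j-w_i|\le h\}|$.

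**Theorem 3.** *Consider one nest with capacity $K$ and known $\gamma\in[\underline\gamma,1)$. Fix $\bar v\ge1$. For every $T\ge N$, there is a policy $\pi$ such that, for all $v\in[1/(\bar vK),\bar v/K]^N$ and all $h\in(0,1]$,*
$$\Delta_\pi(T,v,\gamma)\le C\log^2T\left(\sqrt{\frac{m(h)NT}{K}}+\Big(\frac{N^2T}{(1-\gamma)h^2}\Big)^{1/3}\right),$$
*where $C$ may also depend on $\bar v$.*

For example, let $K=N/4$, fix $\gamma<1$, and space the revenues evenly in $[1/2,1]$. Choosing $h=(N/T)^{1/7}$ gives regret $\widetilde O(\sqrt T+N^{4/7}T^{3/7})$. For $\gamma=1$, the regret on the same class is at least $c\sqrt{NT}$, because the instances of [13] belong to it when $\bar v$ is a large enough constant.

We do not resolve the factor $\sqrt\nu$ when many revenue values are each shared by more than $K_g$ products. We also make no claim that our policies are computationally efficient.

## 3. Proof of Theorem 1

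### 3.1. Proof outline

Step 1 measures the effect of exchanging products within a nest. Step 2 deduces that, in each nest, a near-optimal assortment consists of one of polynomially many sets together with products of a single revenue. Step 3 defines an elimination policy. Step 4 uses this structure to bound all its estimation errors simultaneously, and Step 5 sums the regret.

The thresholds and product orderings below come from the static theory [7,8,14]. Elimination with optimal designs is standard [9,10], the inversion of choice probabilities follows Berry [3], and the confidence schedule follows the idea of Auer and Ortner [2]. The new ingredients are Lemma 2 and its use in Lemma 3.

### 3.2. Step 1: An exchange identity

Fix $\rho\in[0,1]$. If $S_g\neq\emptyset$, let $\bar w_g:=\sum_{i\in S_g}v_iw_i/V_g$ and define
$$f_g(S):=V_g^{\gamma_g}(\bar w_g-\rho),\qquad\lambda_g(S):=\gamma_g\rho+(1-\gamma_g)\bar w_g,$$
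$$s_i(S):=v_iV_g^{\gamma_g-1}(w_i-\lambda_g(S)),\qquad i\in G_g.$$
We call $s_i(S)$ the *score* of product $i$. If $S_g=\emptyset$, put $f_g(S):=0$. Direct substitution gives
$$r(S)-\rho=p_0(S)\Big(\sum_gf_g(S)-\rho\Big),\qquad\sum_{i\in S_g}s_i(S)=\gamma_gf_g(S),\tag{3.1}$$
and, for $i,j\in G_g$,
$$V_g^{1-\gamma_g}(s_j-s_i)=v_j(w_j-w_i)+(v_j-v_i)(w_i-\lambda_g).\tag{3.2}$$
We drop the index $g$ when only one nest is under discussion.

**Lemma 1.** *Let $S,S'$ be nonempty subsets of a nest, with total weights $V,V'$, and let $\omega:=V'/V$. Then*
$$\omega^{1-\gamma}\big(f(S')-f(S)\big)=\sum_{i\in S'}s_i(S)-\sum_{i\in S}s_i(S)+f(S)\varphi(\omega),\tag{3.3}$$
*where*
$$\varphi(\omega):=1+(1-\gamma)(\omega-1)-\omega^{1-\gamma}\ge\frac{\gamma(1-\gamma)}2\Big(\frac{V'-V}{\max\{V,V'\}}\Big)^2.$$

*Proof.* The difference of the two sums equals $\omega^{1-\gamma}f(S')-f(S)-(1-\gamma)(\omega-1)f(S)$, which gives (3.3). The inequality follows from $\varphi(1)=\varphi'(1)=0$ and $\varphi''(\omega)=\gamma(1-\gamma)\omega^{-1-\gamma}$. $\square$

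### 3.3. Step 2: Structure of near-optimal assortments

Now take $\rho=\max_Sr(S)$, and let $f_g^*:=\max_Sf_g(S)\ge0$. By (3.1),
$$\sum_gf_g^*=\rho\le1,\qquad\rho-r(S)=p_0(S)\sum_g\big(f_g^*-f_g(S)\big).\tag{3.4}$$

Let $\mathcal U_g$ be the family of sets $\{i\in G_g:v_i(w_i-\lambda)>\tau\}$ with $\lambda,\tau\in\mathbb R$. Two distinct lines cross at most once, so the numbers $v_i(w_i-\lambda)$ take at most $N_g^2$ weak orderings as $\lambda$ varies. Hence $|\mathcal U_g|\le2N_g^3$.

**Lemma 2.** *For every constant $a\ge1$, there is a constant $a'\ge a$ such that the following holds for all $(v,\gamma)\in\Theta$. Let*
$$\mathcal N:=\{S\in\mathcal A:\rho-r(S)\le H^{-a'}\},$$
*and call nest $g$ relevant if $f_g^*\ge H^{-a-5}$.*

*(i) If $g$ is not relevant, then $|s_i(S)|\le H^{-a}$ for all $S\in\mathcal N$ and $i\in S_g$.*

*(ii) If $g$ is relevant and $S\in\mathcal N$, then $\sum_{i\in S_g}|s_i(S)|\le2f_g^*$. Moreover, $S_g$ is a disjoint union $U\cup F$, where $U\in\mathcal U_g$, all products in $F$ have the same revenue, and $|s_i(S)|\le2f_g^*/K_g$ for $i\in F$.*

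*(iii) If $g$ is relevant, let $\sigma_i:=\max\{|s_i(S)|/f_g^*:S\in\mathcal N,\ i\in S\}$, with $\max\emptyset:=0$. Then*
$$\sum_{i\in G_g}\sigma_i\le4N_g/K_g+C\log(NB).$$

*Proof.* Fix a nest and $S\in\mathcal N$. Since $1/p_0\le H^2$, equation (3.4) gives $f^*-f(S)\le\delta:=H^{2-a'}$.

(i) Comparison with singletons gives $v_i(w_i-\rho)\le Bf^*$. Also, $\sum_{i\in S_g}v_i(w_i-\rho)=V^{1-\gamma}f(S)\ge-NB\delta$. Therefore
$$|s_i(S)|\le2B\sum_{j\in S_g}v_j|w_j-\rho|\le2NB^2(2f^*+\delta)\le H^{-a},$$
provided $a'\ge a+5$.

(ii) Put $\delta':=H^2\delta$, and take $a'$ so large that $\delta'\le f^*/(2N)$. Then $f(S)\ge f^*/2$ and $S_g\ne\emptyset$. Since $\omega\le H^2$, the right-hand side of (3.3) is at most $\delta'$ for every feasible nonempty $S'$.

Removing a product shows that $s_i\ge-\delta'$ for $i\in S_g$. If $S_g$ is a singleton, this follows from (3.1) instead. Thus $\sum_{i\in S_g}|s_i|\le f^*+2N\delta'\le2f^*$.

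Next, let $j\in G_g\setminus S$. If $|S_g|<K$, add $j$. Otherwise, exchange $j$ for the offered product of lowest score, which has score at most $f^*/K$. In both cases, (3.3) gives
$$s_j(S)\le2f^*/K.\tag{3.5}$$

Now let $j$ have the largest score in $G_g\setminus S$. Put $U:=\{i\in G_g:s_i>s_j\}\subseteq S_g$ and $F:=S_g\setminus U$. Then $U\in\mathcal U_g$, and the bound on the scores in $F$ follows from (3.5) and $s_i\ge-\delta'$. Exchanging $i\in F$ for $j$ yields
$$(s_j-s_i)+f(S)\varphi(\omega)\le\delta'.$$
Both terms are nonnegative. By Lemma 1, both $s_j-s_i$ and $|v_j-v_i|$ are therefore at most $H^{C+a}\sqrt{\delta'}$. For large $a'$, equation (3.2) now gives $|w_j-w_i|<d$. Hence $w_i=w_j$.

(iii) Group the assortments in $\mathcal N$ by $\lfloor\log_2V_g(S)\rfloor$. There are at most $C\log(NB)$ groups. In each group, choose $S^\circ$ with the smallest $\lambda_g$. If $S$ belongs to that group and $s_i(S)>0$, then $s_i(S)\le2s_i(S^\circ)$. Using (3.5) at $S^\circ$, and the bound $-\delta'$ for negative scores, we obtain
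$$\sigma_i\le\frac4K+\frac2{f^*}\sum_{S^\circ}|s_i(S^\circ)|\,\mathbf 1\{i\in S^\circ\}.$$
Sum over $i$ and apply (ii). $\square$

### 3.4. Step 3: Construction of the policy

We choose three large constants $a,a',a''$ in this order, with $a'$ given by Lemma 2. The constants $C$ in Steps 3 and 4 do not depend on these choices.

Write $\theta_i:=\log v_i$. For $S_g\neq\emptyset$, let
$$y_g(S):=\gamma_g\log V_g(S)=\log\big(P_g(S)/p_0(S)\big).$$
If $K_g=1$, only the numbers $v_i^{\gamma_g}$ matter. After reparametrizing within $\Theta$, we may then assume that $\gamma_g=1-d$ is known.

**Pilot stage.** Let $n_0:=\lceil H^{a''}\log^2T\rceil$. Offer every singleton, and one pair $\{i,j\}$ from every nest with $K_g\ge2$, for $n_0$ periods each. The parameters are determined by
$$y_g(\{i\})=\gamma_g\theta_i,\qquad y_g(\{i,j\})-y_g(\{i\})=\gamma_g\log\frac{P_g(\{i,j\})}{p_i(\{i,j\})}.$$
All nonzero choice probabilities, and the last logarithm, are at least $H^{-C}$. Substitute empirical frequencies and clip to $\Theta$ to obtain $(\tilde v,\tilde\gamma)$, and put $\tilde\theta:=\log\tilde v$. Here and below, undefined estimates are assigned arbitrary values. By Hoeffding's inequality, with probability at least $1-1/T$,
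$$\|\tilde\theta-\theta\|_\infty+\|\tilde\gamma-\gamma\|_\infty\le H^C\sqrt{\log T/n_0}.\tag{3.6}$$

For the rest of this section, $\mathcal N$, $\mathcal U_g$, $s_i$, $f_g^*$ and $\sigma_i$ are computed from $(\tilde v,\tilde\gamma)$, as are quantities $\tilde p$ and $\tilde r$. On (3.6), the set $\mathcal N$ contains a truly optimal assortment. Set $\sigma_i:=0$ in nests that are not relevant, and define
$$q_i(S):=\tilde p_0(S)\tilde p_i(S),\qquad\alpha_i:=\sigma_i+\min\{1,m_i/K_g\},\qquad W:=M+\sum_i\alpha_i.$$
Lemma 2(iii) gives $W\le CD\log(NB)$.

**A linear representation.** For $i\in S_g$, define
$$\theta_i(S):=\log\frac{p_i(S)}{P_g(S)}+\frac1{\tilde\gamma_g}\log\frac{P_g(S)}{p_0(S)}=\theta_i+\beta_gy_g(S),\qquad\beta_g:=\frac1{\tilde\gamma_g}-\frac1{\gamma_g}.\tag{3.7}$$
The model with dissimilarities $\tilde\gamma$ and log-weights $\theta(S)$ reproduces the true choice probabilities at $S$. Let $R_S(x)$ denote the revenue of $S$ under dissimilarities $\tilde\gamma$ and log-weights $x$. Then $r(S)=R_S(\theta(S))$ exactly.

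**Phases.** Phase $\ell=0,1,\dots$ uses $n=n_\ell:=2^\ell n_0$. It starts with an active set $\mathcal N_\ell\subseteq\mathcal N$ and estimates $\tilde y_g(S)$ for the active assortments. Initially, these are $\mathcal N$ and the pilot values.

For a distribution $\mu$ on $\mathcal N_\ell$ and $i\in S_g$, put
$$I_i:=\sum_{S'}\mu(S')q_i(S'),\qquad u_i(S):=\tilde y_g(S)-\frac1{I_i}\sum_{S'\ni i}\mu(S')q_i(S')\tilde y_g(S'),$$
$$J_g:=\sum_S\mu(S)\sum_{i\in S_g}q_i(S)u_i(S)^2.$$
Choose $\mu$ to maximize $\sum_i\alpha_i\log I_i+\sum_g\log J_g$. Products in no active assortment are omitted. So are nests for which $J_g$ vanishes for every $\mu$. In such nests all $u_i(S)$ are zero, and terms involving $J_g$ are read as zero.

Differentiating the objective toward a point mass at $S\in\mathcal N_\ell$ gives
$$\sum_gQ_g(S)\le W,\qquad Q_g(S):=\sum_{i\in S_g}q_i(S)\Big(\frac{\alpha_i}{I_i}+\frac{u_i(S)^2}{J_g}\Big).\tag{3.8}$$
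In particular,
$$I_i\ge H^{-C},\qquad u_i(S)^2\le H^CJ_g.\tag{3.9}$$

The objective depends on $\mu$ through at most $3N$ linear functionals. By Carathéodory's theorem, we may take $\mu$ to have at most $3N+1$ support points. Offer each of them $n_S:=\lceil n\mu(S)+n/N\rceil$ times. The phase then lasts between $n$ and $9n$ periods.

Let $\check\theta_i(S)$ be obtained by substituting this phase's empirical frequencies into the first expression in (3.7). For arrays indexed by pairs $i\in S$, use the inner product
$$\langle z,z'\rangle:=\sum_S\mu(S)\sum_{i\in S}q_i(S)z_i(S)z_i'(S).$$
Let $\mathbf 1^i$ be the indicator array of product $i$, and let $u^g$ be the restriction of $u$ to nest $g$. These arrays are orthogonal, with squared norms $I_i$ and $J_g$. For every active $S$, form the least squares predictions
$$\hat\theta_i(S):=\frac{\langle\mathbf 1^i,\check\theta\rangle}{I_i}+u_i(S)\frac{\langle u^g,\check\theta\rangle}{J_g},\qquad\hat r(S):=R_S(\hat\theta(S)).$$

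Finally, let
$$\epsilon_\ell:=C_1\sqrt{W\big(\log N+\log(T/n_\ell)\big)/n_\ell},$$
with $C_1$ from Lemma 3. Keep the assortments whose value of $\hat r$ is within $2\epsilon_\ell$ of the largest one, and update $\tilde y_g(S)$ to $\tilde\gamma_g\log\sum_{i\in S_g}e^{\hat\theta_i(S)}$. The policy stops after $T$ periods.

### 3.5. Step 4: Bounding the estimation error

Say that phase $\ell$ *starts well* if (3.6) holds and $|\tilde y_g(S)-y_g(S)|\le H^{C_0}\sqrt{\log T/n_\ell}$ for all active $S$ and all $g$ with $S_g\ne\emptyset$. Let $E_\ell:=\max_{S\in\mathcal N_\ell}|\hat r(S)-r(S)|$.

**Lemma 3.** *For suitable constants $C_0,C_1$, the following holds conditionally on any history for which phase $\ell$ starts well. For $0\le x\le\log T$,*
$$\mathbb P\Big(E_\ell>C_1\sqrt{W(\log N+x)/n_\ell}\Big)\le e^{-x}.$$
*Moreover, phase $\ell+1$ starts well with probability at least $1-1/T$.*

*Proof.* The array $\theta_i^*(S):=\theta_i+\beta_g\tilde y_g(S)$ is a linear combination of the $\mathbf 1^i$ and $u^g$, so least squares reproduces it exactly. For large $a''$,
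$$|\theta_i^*(S)-\theta_i(S)|\le H^{C+C_0}\log T/\sqrt{n_0n}\le H^{-a}/\sqrt n.\tag{3.10}$$
Let $\eta:=\check\theta-\theta^*$ and $x':=x+C\log N$. We first show that every fixed array $z$ satisfies
$$|\langle z,\eta\rangle|\le\tau\|z\|,\qquad\tau:=C\sqrt{x'/n},\tag{3.11}$$
with probability at least $1-CN^2e^{-x'}$.

By Hoeffding's inequality, with probability at least $1-CN^2e^{-x'}$, all empirical choice frequencies are within $\sqrt{Nx'/n}$ of their means. Taylor's theorem then shows that $\check\theta_i(S)-\theta_i(S)$ is within $H^Cx'/n$ of the sample average of
$$Z_i:=\frac{\mathbf 1\{Y=i\}}{p_i}+\Big(\frac1{\tilde\gamma_g}-1\Big)\frac{\mathbf 1\{Y\in S_g\}}{P_g}-\frac{\mathbf 1\{Y=0\}}{\tilde\gamma_gp_0},$$
where $Y$ is the customer's choice. For large $a''$, this remainder and (3.10) together contribute at most $2\|z\|\sqrt{x'/n}$ to (3.11).

The $Z_i$ have mean zero. Applying Cauchy–Schwarz to their three terms gives, for any coefficients $h_i$,
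$$\mathbb E\Big(\sum_{i\in S}h_iZ_i\Big)^2\le C\sum_{i\in S}\frac{h_i^2}{p_0p_i}.$$
Since $q_i\le2p_0p_i$ and $n_S\ge n\mu(S)$, the linear part of $\langle z,\eta\rangle$ has variance at most $C\|z\|^2/n$. Since $n_S\ge n/N$, its independent summands are bounded by $H^C\|z\|/n$. Bernstein's inequality proves (3.11).

Put $\xi_i:=\langle\mathbf 1^i,\eta\rangle/I_i$ and $\zeta_g:=\langle u^g,\eta\rangle/J_g$. With probability at least $1-e^{-x}$, we have simultaneously
$$|\xi_i|\le\frac\tau{\sqrt{I_i}},\qquad|\zeta_g|\le\frac\tau{\sqrt{J_g}},\qquad\Big|\sum_{i\in U}h_i\xi_i\Big|\le\tau\Big(\sum_{i\in U}\frac{h_i^2}{I_i}\Big)^{1/2}.\tag{3.12}$$
The last bound covers every $U\in\mathcal U_g$ consisting of active products and every $h$ in the span of $(\tilde v_i)_{i\in U}$ and $(\tilde v_iw_i)_{i\in U}$. Indeed, it suffices to apply (3.11) to an orthonormal basis of each corresponding space of arrays, and to enlarge $\tau$ by $\sqrt2$. In total, this requires at most $CN^3$ arrays.

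By (3.10), the error $\hat\theta_i(S)-\theta_i(S)$ is within $H^{-a}/\sqrt n$ of $\xi_i+\zeta_gu_i(S)$. By (3.9) and (3.12), it is therefore at most $H^C\tau$ in absolute value. The updated $\tilde y_g(S)$ obeys the same error bound. Taking $x=\log T$ proves the second assertion for large $C_0$.

The second partial derivatives of $R_S$ are bounded by $2$, and
$$\partial_iR_S(\tilde\theta)=\tilde p_0s_i(S)+\tilde\gamma_g\tilde p_i\big(\max_{S'}\tilde r(S')-\tilde r(S)\big).$$
For large $a''$, the derivative $\partial_iR_S$ thus stays within $2H^{-a}$ of $\tilde p_0s_i(S)$ on the segment from $\theta(S)$ to $\hat\theta(S)$. Choose $a$ so large that $NH^{C-a}\le1$. The mean value theorem and Lemma 2(i) give
$$|\hat r(S)-r(S)|\le C\tau+\sum_{g\text{ relevant}}\Big|\sum_{i\in S_g}\tilde p_0s_i\big(\xi_i+\zeta_gu_i(S)\big)\Big|.$$

In a relevant nest, write $S_g=U\cup F$ as in Lemma 2. Note that $\tilde p_0^2|s_i|\le q_i$. Also, $|F|/K_g\le\alpha_i$ for $i\in F$, because the products in $F$ share one revenue. By (3.12), Lemma 2 and Cauchy–Schwarz,
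$$\Big|\sum_{i\in U}\tilde p_0s_i\xi_i\Big|\le\tau\Big(\sum_{i\in U}\frac{|s_i|q_i}{I_i}\Big)^{1/2}\le\tau\sqrt{f_g^*Q_g},$$
$$\sum_{i\in F}|\tilde p_0s_i\xi_i|\le\tau\Big(|F|\sum_{i\in F}\frac{|s_i|q_i}{I_i}\Big)^{1/2}\le\tau\sqrt{2f_g^*Q_g},$$
$$\sum_{i\in S_g}|\tilde p_0s_i\zeta_gu_i|\le\tau\Big(\sum_{i\in S_g}|s_i|\Big)^{1/2}\Big(\sum_{i\in S_g}\frac{q_iu_i^2}{J_g}\Big)^{1/2}\le\tau\sqrt{2f_g^*Q_g}.$$
Finally, $\sum_g\sqrt{f_g^*Q_g}\le\sqrt W$ by (3.4) and (3.8). $\square$

### 3.6. Step 5: Proving the upper bound

*Proof of Theorem 1.* Only phases with $n_\ell\le T$ can be completed. On (3.6), phase $0$ starts well. By Lemma 3, the event that some phase does not start well has probability at most $C\log T/T$, so it contributes at most $C\log T$ to the regret.

Let $X_\ell:=E_\ell\,\mathbf 1\{E_\ell>\epsilon_\ell,\text{ phase }\ell\text{ starts well}\}$. Apply Lemma 3 at $x=\log(T/n_\ell)+j$ for $j=0,\dots,\lfloor\log n_\ell\rfloor$. Since $E_\ell\le1$, this gives
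$$\mathbb E[X_\ell]\le C(n_\ell\epsilon_\ell+1)/T.$$

Suppose that all phases start well. If $E_\ell\le\epsilon_\ell$, the best active assortment survives phase $\ell$. Otherwise, the maximizer of $\hat r$ survives, and the best active revenue falls by at most $2E_\ell$. Every assortment in $\mathcal N_{\ell+1}$ is therefore within $4\epsilon_\ell+2\sum_{j\le\ell}X_j$ of the optimal revenue. It follows that
$$\Delta_\pi(T,v,\gamma)\le CNn_0+C\log T+C\sum_{\ell:n_\ell\le T}n_\ell\epsilon_\ell\le H^C\log^2T+C\sqrt{WT\log N}.$$
Substituting $W\le CD\log(NB)$ completes the proof. $\square$

## 4. Proof of Theorem 2

### 4.1. Proof outline

Step 1 constructs baseline preferences under which a prescribed family of assortments is optimal. This adapts the equalization idea of Peeters and den Boer [13]. Step 2 selects the family according to the multiplicities of the revenues. Step 3 perturbs the baseline and bounds the loss in one nest, and Step 4 combines the nests.

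Step 3 uses two perturbations. The first follows the randomization argument of Chen and Wang [6]. The second hides an entire group of products by moment matching, a technique from functional estimation [4,11]; see also [12] for the standard information inequalities. Throughout this section, $f_g$ is defined with a fixed $\rho\in(0,\underline w/2]$.

### 4.2. Step 1: Construction of the baseline preferences

Fix a nest with capacity $K$, and a product $o$ of least revenue in it. A *configuration* consists of an integer $k\ge1$, a *core* of $K-k$ products, and a disjoint *pool* $Q$ of at least $k$ products. If $K\ge2$, we require the core to contain $o$. A subset of the nest is *pure* if it consists of the core and $k$ pool products with a common revenue.

**Lemma 4.** *For every configuration and every $b\in(0,1]$, there are weights $v_i^0\in[cb^{1/\gamma}/K,C]$, equal for pool products of equal revenue, with the following properties.*

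*(i) Pure sets have $f=b$. All other feasible sets have $f\le b(1-cd^3/K^2)$.*

*(ii) Multiply each pool weight by a factor $1+z_i$ with $|z_i|\le1/2$. Then every feasible set has $V^\gamma\le Cb$. For every pure $S$ and $i\in S\cap Q$,*
$$cb/K\le\partial f(S)/\partial z_i\le Cb/K,\qquad v_iV^{\gamma-1}\le Cb/K.$$

*Proof.* Put $a_i:=w_i-\rho\in[\underline w/2,1]$. If $K=1$, take $v_i^0=(b/a_i)^{1/\gamma}$.

Let $K\ge2$. We first construct unscaled weights, with weight $1$ for $o$. Put $c_1:=\underline\gamma\,\underline w/8$, and choose a constant $\sigma\in(0,c_1]$ with $\sigma^{\underline\gamma}\le\underline w/4$. Whenever $o$ is offered and the other offered weights total at most $2\sigma$, we have $\bar w-\rho\le a_o+2\sigma$. Hence
$$\frac{\partial f}{\partial v_i}=V^{\gamma-1}\big(a_i-(1-\gamma)(\bar w-\rho)\big)\in[c_1,1].\tag{4.1}$$

Give the other core products weight $\sigma/K$. Let $V_0$ and $A_0$ be the sums of $v_i$ and $v_ia_i$ over the core. Set
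$$\eta:=c_1^2\sigma/2,\qquad F:=A_0V_0^{\gamma-1}+\eta k/K.$$
For $i\in Q$, equation (4.1) provides a solution $x_i\in[\eta k/K,\eta k/(c_1K)]$ of
$$(A_0+x_ia_i)(V_0+x_i)^{\gamma-1}=F.\tag{4.2}$$
Give product $i$ weight $x_i/k$, and give every remaining product weight $c_1\eta/(2K)$. Note that $F\in[\underline w/2,2]$.

Consider the core together with any $k$ pool products. Its total weight $V$ is the average of the corresponding numbers $V_0+x_i$. By (4.2), its value is
$$f=FV^{\gamma-1}\cdot\frac1k\sum_i(V_0+x_i)^{1-\gamma}.$$
For a pure set, this equals $F$. If the set contains pool products $i,j$ with different revenues, then (4.1) and (4.2) give $|x_i-x_j|\ge x_jd/2$. The empirical variance of the $x_i$ is then at least $cd^2/K^2$. Strict concavity, with $1-\gamma\ge d$, yields $f\le F-cd^3/K^2$.

Every other feasible set containing $o$ can be improved by at least $c/K$, by (4.1). If it is not full, add a product. If it is full but misses a core product, exchange a non-core product for that one. Otherwise, exchange a product outside the core and pool for a pool product. Sets without $o$ have $f\le\sigma^\gamma\le F-\underline w/4$. Thus $F$ is the maximum, and all these sets fall short of it by at least $c/K$.

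Multiplying all weights by $(b/F)^{1/\gamma}$ proves (i). Part (ii) follows from (4.1) and the bounds on the weights. $\square$

### 4.3. Step 2: Choice of the configurations

Let $L:=\lceil C_2\log N\rceil\ge2$ for a large constant $C_2$. We use configurations of two types, each with an integer parameter $J$.

* **Type A.** The pool has $kJ$ products. Either $k=1$ and $J\ge2$, or all pool revenues are equal and $J\ge3$.
* **Type B.** The pool consists of $J\ge32$ blocks of $kL$ products. Revenues are equal within blocks and differ between blocks.

Put $D_g':=k^2J/K\le N_g$, and let $D_g$ be the contribution of nest $g$ to $D$. We claim that some configuration satisfies
$$D_g'\ge\max\{1,\ cD_g/(\nu L^3)\}.\tag{4.3}$$

A class of $m$ products with equal revenue contributes $m\min\{m,K\}/K$ to $D_g$. Consider the following three choices. Each leaves enough products for the core, and each pool can avoid $o$ when $K\ge2$.

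1. Type A with $k=1$ and $J=N_g-K+1$ gives $D_g'\ge N_g/(2K)\ge1$. Up to a factor $CL$, this covers all classes with $\min\{m,K\}\le8L$ together.
2. For any other single class, take type A with $k=\lfloor\min\{m,K\}/8\rfloor$ and $J=\lfloor m/(2k)\rfloor$. This covers that class up to a constant factor.
3. Divide the classes with $8L<m\le K$ into at most $CL$ size ranges $(m_0,2m_0]$ with $m_0\ge8L$. If a range contains $J\ge32$ classes, take type B with $k=\lfloor m_0/(2L)\rfloor$. This covers the range up to a factor $CL^2$.

Choice 2 handles the ranges with fewer than $32$ classes and the at most $\nu$ classes with $m>K$. The best of these configurations satisfies (4.3).

Let $D':=\sum_gD_g'$. For small constants $c_2,c_3\le1$, set
$$\rho:=\frac{c_3}{L^2},\qquad b_g:=\rho\frac{D_g'}{D'},\qquad\epsilon_g:=c_2\sqrt{\frac{K_gJ_g}{b_gT}},\qquad\delta_g:=\frac{b_gk_g\epsilon_g}{K_g}.$$
Then
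$$\sum_g\delta_g=c_2\sqrt{\rho D'/T}.\tag{4.4}$$

Apply Lemma 4 in each nest with $b=b_g$. Call $v$ *admissible* if it arises from $v^0$ by multiplying pool weights by factors $1+z_i$ with $|z_i|\le2\epsilon_g$. Since $b_g\ge\rho/N$, the assumptions on $B$ and $T$ ensure that admissible vectors lie in $[1/B,B]^N$.

Because $\sum_gb_g=\rho$, equation (3.1) shows that the optimal assortments under $v^0$ are exactly those that are pure in every nest. All others lose at least $H^{-C}$. Admissible perturbations change $r$ and each $f_g$ by at most $H^C/\sqrt T$. When $T$ exceeds a large enough power of $H$, impure assortments thus still lose at least $H^{-C}$, and every $f_g$ is still maximized by a pure set.

We may assume that the worst-case regret of $\pi$ is at most $\sqrt{NT}$, since otherwise the theorem holds. Under every admissible vector, and for every nest $g$, it follows that
$$\mathbb E\big[\#\{t:S_t\cap G_g\text{ is impure}\}\big]\le H^C\sqrt T\le\frac{b_gT}{8K_gJ_g}.\tag{4.5}$$

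### 4.4. Step 3: Lower bound on the loss in one nest

**Lemma 5.** *Multiply one weight $v_i$ by $1+z$, where $z\in\mathbb C$ and $|z|\le1/4$. The resulting expressions $p_y^z(S)$ are holomorphic in $z$, and*
$$\sum_{y\in S\cup\{0\}}\frac{|p_y^z(S)-p_y(S)|^2}{p_y(S)}\le C|z|^2p_i(S),\qquad\sum_{y\in S\cup\{0\}}|p_y^z(S)|\le e^{C|z|^2p_i(S)}.$$

*Proof.* We may assume that $i\in S_g$. Put $q:=v_i/V_g$, so that $p_i=qP_g$. The denominator of the choice probabilities is multiplied by $1+P_g((1+qz)^{\gamma_g}-1)$, which is within $\frac43p_i|z|\le\frac13$ of one. This proves holomorphy.

The ratio $p_y^z/p_y$ is $1+O(|z|)$ for $y=i$, is $1+O(q|z|)$ for other $y\in S_g$, and is $1+O(p_i|z|)$ otherwise. This gives the first bound. Since $\sum_yp_y^z=1$, Cauchy–Schwarz gives
$$\Big(\sum_y|p_y^z|\Big)^2\le\sum_y\frac{|p_y^z|^2}{p_y}=1+\sum_y\frac{|p_y^z-p_y|^2}{p_y},$$
and the second bound follows. $\square$

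Write $\Lambda_g(S):=\max_{S'}f_g(S')-f_g(S)\ge0$.

**Lemma 6.** *For each nest $g$, there is a prior on its admissible weights such that, for any fixed admissible weights in the other nests,*
$$\mathbb E\sum_{t=1}^T\Lambda_g(S_t)\ge cL^{-2}\delta_gT.$$

*Proof.* We drop the index $g$, and call a period pure if its assortment is pure in this nest.

*Type A.* Choose a uniformly random $k$-subset $R\subseteq Q$, and put $z_i=\epsilon\mathbf 1\{i\in R\}$. By Lemma 4, every pure period satisfies
$$\Lambda(S_t)\ge c\,\frac{b\epsilon}K\,|R\setminus S_t|.\tag{4.6}$$
Let $T_i$ count the pure periods in which $i$ is offered. Then $\sum_{i\in Q}T_i\le kT$. Averaged over $R$ and $i\in R$, the expectation $\mathbb E_{R\setminus i}[T_i]$ is therefore at most
$$\frac{kT}{kJ-k+1}\le\min\Big\{\frac T2,\frac{2T}J\Big\}.$$

By the chain rule, Lemmas 4 and 5, and (4.5), the Kullback–Leibler divergence between the laws of the history satisfies
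$$\mathrm{KL}(\mathbb P_{R\setminus i}\,\|\,\mathbb P_R)\le C\epsilon^2\frac bK\Big(\mathbb E_{R\setminus i}[T_i]+\frac TJ\Big).$$
Its average is at most $Cc_2^2$. For small $c_2$, the inequalities of Pinsker and Jensen show that the average of $\mathbb E_R[T_i]$ is at most $5T/8$. By (4.5), at least $7T/8$ periods are pure in expectation. Summing (4.6) gives a loss of at least $c\delta T$.

*Type B.* Let $U$ be uniform on $\{0,\dots,L-1\}$. Let $\mu_0$ and $\mu_1$ be the laws of
$$\epsilon\Big(\cos\frac{(2U+1)\pi}L-\cos\frac\pi L\Big)\qquad\text{and}\qquad\epsilon\Big(\cos\frac{2U\pi}L-\cos\frac\pi L\Big).$$
Their moments of order less than $L$ agree. Indeed, averaging over $L$ equally spaced angles removes every nonconstant trigonometric term of degree less than $L$. The law $\mu_0$ is supported on $[-2\epsilon,0]$. The law $\mu_1$ is supported on $[-2\epsilon,2\epsilon]$ and puts mass $1/L$ on a value of at least $2\epsilon/L^2$.

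Under $\mathbb P_0$, draw the $z_i$, $i\in Q$, independently from $\mu_0$. Under $\mathbb P_j$, draw those in block $j$ from $\mu_1$ instead. Our prior chooses $j$ uniformly from $[J]$.

Define $\kappa_j(S)$ to be $1$ if $S$ is impure in this nest, $b/K$ if it is pure and uses block $j$, and $0$ otherwise. By Lemma 4, $p_i(S)\le C\kappa_j(S)$ for every $i$ in block $j$. Consider the event
$$\mathcal E_j:=\Big\{\sum_t\kappa_j(S_t)\le\tau\Big\},\qquad\tau:=\frac{16bT}{KJ}.$$
A pure period uses only one block. By (4.5) and Markov's inequality, the average of $\mathbb P_0(\mathcal E_j)$ over $j$ is at least $7/8$.

Fix $i$ in block $j$ and all perturbations other than $z_i=z$. Let $\Phi(z)$ be the probability of $\mathcal E_j$. It is a finite sum over histories, and so extends holomorphically to $|z|\le1/4$. Summing out the periods backward, Lemma 5 gives
$$\sum_{\text{histories}}\ \prod_{t=1}^T\pi(S_t\mid\text{past})\,|p_{Y_t}^z(S_t)|\,e^{-C|z|^2\kappa_j(S_t)}\le1.$$
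Hence $|\Phi(z)|\le e^{C|z|^2\tau}$. Since $\epsilon^2\tau\le16$, the function $\Phi$ is bounded by a constant on $|z|\le4\epsilon$. By Cauchy's estimates, it is within $C2^{-L}$ of its Taylor polynomial of degree $L-1$ on $[-2\epsilon,2\epsilon]$.

Changing the law of $z_i$ from $\mu_0$ to $\mu_1$ thus changes the probability of $\mathcal E_j$ by at most $C2^{-L}$. Changing the products in block $j$ one at a time gives
$$|\mathbb P_j(\mathcal E_j)-\mathbb P_0(\mathcal E_j)|\le CN2^{-L}\le1/8$$
for large $C_2$. The average of $\mathbb P_j(\mathcal E_j)$ is therefore at least $3/4$.

A binomial variable with parameters $(kL,1/L)$ has median $k$. So, with $\mathbb P_j$-probability at least $1/2$, block $j$ contains $k$ products with $z_i\ge2\epsilon/L^2$. In that case, Lemma 4 gives $\max f\ge b+c\delta/L^2$. Under the prior, this event and $\mathcal E_j$ occur together with probability at least $1/4$.

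On $\mathcal E_j$, at least $T-16T/J\ge T/2$ periods are pure and use another block. All perturbations in those blocks are nonpositive, so $f(S_t)\le b$ in these periods. This proves the bound. $\square$

### 4.5. Step 4: Proving the lower bound

*Proof of Theorem 2.* Use the priors of Lemma 6 independently across nests. Given $v$, let $S^\circ$ maximize $\sum_gf_g$. By (3.1),
$$r(S^\circ)-r(S)=p_0(S)\sum_g\Lambda_g(S)+\big(p_0(S^\circ)-p_0(S)\big)\Big(\sum_gf_g(S^\circ)-\rho\Big).$$
Lemma 4 gives $p_0\in[1-C\rho,1]$ for every feasible assortment. Since $S^\circ$ is pure in every nest, it also gives $|\sum_gf_g(S^\circ)-\rho|\le C\sum_g\delta_g$. The regret averaged over the prior is therefore at least
$$\big(cL^{-2}-C\rho\big)\,T\sum_g\delta_g.$$
These constants do not depend on $\rho$. For small $c_3$, equations (4.3) and (4.4) bound this expression below by
$$cL^{-3}\sqrt{D'T}\ge cL^{-9/2}\sqrt{DT/\nu}.$$
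Since $L\le C\log N$, the theorem follows. $\square$

## 5. Proof of Theorem 3

### 5.1. Proof outline

We count the near-optimal assortments using Lemma 1. We then estimate any family of assortments at a cost governed by the logarithm of its size, and combine the two facts in an elimination policy. Constants in this section may depend on $\bar v$.

Every assortment of size $K$ has revenue at least $c$, and $r(S)\le V(S)^\gamma$. Hence optimal assortments belong to $\mathcal N_0:=\{S\in\mathcal A:|S|\ge c_4K\}$ for some constant $c_4>0$. On $\mathcal N_0$, we have $c\le V\le C$, $p_0\ge c$, and $p_i\le C/K$ for every product $i$. Let $\rho:=\max_Sr(S)$.

### 5.2. Step 1: Counting near-optimal assortments

**Lemma 7.** *For $\epsilon>0$ and $h\in(0,1]$,*
$$\log|\{S\in\mathcal N_0:\rho-r(S)\le\epsilon\}|\le C\Big(m(h)+\frac Kh\sqrt{\frac\epsilon{1-\gamma}}\Big)\log N.$$

*Proof.* Since $\log|\mathcal A|\le CK\log N$, we may assume that $\epsilon$ is below a small constant. For $S$ in the displayed family, (3.4) then gives $f(S)\ge\rho-C\epsilon\ge c$.

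Let $S'$ consist of the $|S|$ products of highest score $s_i(S)$, with ties broken by index. As in Section 3.3, there are at most $N^3$ possibilities for $S'$. Put $k:=|S\setminus S'|$.

Greedy matching gives at least $k-m(h)$ disjoint pairs $i\in S\setminus S'$, $j\in S'\setminus S$ with $|w_i-w_j|>h$. Each pair has $s_j\ge s_i$ and, by (3.2),
$$ch/K\le(s_j-s_i)+|v_j-v_i|.$$
For at least half of the pairs, the differences $v_j-v_i$ are all nonnegative or all nonpositive. Exchange these pairs simultaneously. Lemma 1 yields
$$\sum(s_j-s_i)+c(1-\gamma)\Big(\sum|v_j-v_i|\Big)^2\le C\epsilon.$$
Thus $k\le m(h)+C(K/h)\sqrt{\epsilon/(1-\gamma)}$. At most $(N+1)^{2k}$ sets are within $k$ exchanges of a given $S'$, which proves the lemma. $\square$

### 5.3. Step 2: Estimating a family of assortments

**Lemma 8.** *Let $\mathcal N\subseteq\mathcal N_0$ be nonempty, $k:=1+\log|\mathcal N|$, and $\epsilon\in(0,1]$. By offering assortments from $\mathcal N$ for at most*
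$$C\log^2T\,\Big(\frac{kN}{K\epsilon^2}+\frac N\epsilon\Big)$$
*periods, one can estimate all their revenues to accuracy $\epsilon$ with probability at least $1-T^{-2}$.*

*Proof.* Choose a distribution $\mu$ on $\mathcal N$, with at most $N+1$ support points, that maximizes $\sum_i\log\mu(\{S:i\in S\})$. The sum runs over the products occurring in $\mathcal N$. For $n\ge N$, put $n_S:=\lceil n\mu(S)+n/N\rceil$ on the support, and $n_i:=\sum_{S\ni i}n_S$. The first-order condition gives
$$\sum_{i\in A}1/n_i\le N/n\qquad\text{for all }A\in\mathcal N.\tag{5.1}$$

Offer each support point for two blocks of $n_S$ periods, which takes at most $Cn$ periods in total. The quantity $\psi_S:=V+V^{1-\gamma}=v_i/p_i(S)$ is a smooth function of $p_0(S)$. Extend this function from the range where $c\le V\le C$ to $[0,1]$, keeping it and its first two derivatives bounded. Let $\hat\psi_S$ be its value at the no-purchase frequency of the first block. With $X_{iS}$ denoting the sales of $i$ in the second block, set
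$$\hat v_i:=\frac1{n_i}\sum_{S\ni i}\hat\psi_SX_{iS}.$$

For a set $A'$ of products occurring in $\mathcal N$ and coefficients $z_i\in[0,1]$,
$$\sum_{i\in A'}z_i(\hat v_i-v_i)=\sum_S\hat\psi_S\sum_{i\in A'\cap S}\frac{z_i(X_{iS}-n_Sp_i(S))}{n_i}+\sum_SU_S(\hat\psi_S-\psi_S),$$
where $U_S:=n_S\sum_{i\in A'\cap S}z_ip_i(S)/n_i$.

Put $\Sigma:=\sum_{i\in A'}1/(Kn_i)$. Given the first blocks, the first term is centered, with variance at most $C\Sigma$ and increments at most $C\max_{i\in A'}1/n_i$. The second term has absolute mean at most $C\sum_SU_S/n_S\le C|A'|N/(Kn)$. Its squared bounded differences sum to at most $C\sum_SU_S^2/n_S\le C\Sigma$. By the inequalities of Bernstein and McDiarmid, with probability at least $1-4e^{-x}$, the absolute error is at most
$$C\Big(\sqrt{x\Sigma}+x\max_{i\in A'}\frac1{n_i}+\frac{|A'|N}{Kn}\Big).$$

For each $A\in\mathcal N$, apply this bound to $A'=\{i\in A:n_i\ge kn/N\}$ with $x=Ck\log T$. By (5.1), at most $k$ products of $A$ remain. Apply the bound to these individually, with $x=C\log T$. A union bound over $\mathcal N$ and over all products, together with (5.1) and Cauchy–Schwarz, shows that all sums $\sum_{i\in A}v_i$ and $\sum_{i\in A}v_iw_i$ are estimated within
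$$C\log T\,\big(\sqrt{kN/(Kn)}+N/n\big)$$
with probability at least $1-T^{-2}$. After the first sum is clipped to $[c,C]$, the plug-in estimate of $r(A)$ has an error of the same order. Choosing $n$ accordingly proves the lemma. $\square$

### 5.4. Step 3: Proving the finite-horizon bound

*Proof of Theorem 3.* Start with $\mathcal N_0$. In phase $\ell\ge0$, apply Lemma 8 to the active set with accuracy $\epsilon_\ell:=2^{-\ell}$. Discard the assortments whose estimates are more than $2\epsilon_\ell$ below the largest. Estimation failures contribute at most $C$ to the regret.

If no failure occurs, an optimal assortment survives, and every assortment active in phase $\ell$ loses at most $8\epsilon_\ell$ per period. By Lemmas 7 and 8, the regret in that phase is at most
$$C\log^3T\,\Big(\frac{m(h)N}{K\epsilon_\ell}+\frac N{h\sqrt{(1-\gamma)\epsilon_\ell}}\Big).$$
Sum this over the phases with $\epsilon_\ell\ge\epsilon$, and bound the regret of all later phases by $8T\epsilon$. The choice
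$$\epsilon=\log^2T\left(\sqrt{\frac{m(h)N}{KT}}+\Big(\frac N{Th\sqrt{1-\gamma}}\Big)^{2/3}\right)$$
gives the stated bound. The policy does not depend on $h$. $\square$
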